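# What Does an Absent Worker Cost in Distributed Diffusion Training? Matching Bounds for Modular Score Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed training with pruning, each parameter of a diffusion model is averaged over at least $\Gamma^*$ of the $N$ workers. The existing generation bound depends on this coverage mainly through $N/\Gamma^*$. We show that the worst-case error can instead be governed by $J=N-\Gamma^*+1$.

We consider modular score networks, whose blocks control disjoint noise levels, input regions or output coordinates. Masks are fixed, $\Gamma^*\ge2$, and error is measured for a worker that keeps the full model. With exact training and sampling, that worker's worst-case KL error is $\Theta(J\log(eN/J))$, with leading constant one when $J=o(N)$. Without pruning it is $\log N$. If the worker's average KL divergence from the others is at most $h$, the error is at most $Jh$, and for $J=N^{o(1)}$ the worst case is $(1+o(1))J\min\{h,\log N\}$. The upper bounds come from a maximal form of de Bruijn's identity and extend to inexact scores and discrete sampling.

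## 1. Introduction

Diffusion models are often trained on data that cannot be collected in one place, by workers that cannot all store the model. Qiao et al. (2025) analyze an algorithm in which each worker trains a pruned score network and a server averages each parameter over the workers that hold it. They bound the KL divergence between each worker's data and the generated distribution. Their bound contains the initial loss, the distance traveled by the parameters, and terms proportional to $N/\Gamma^*$ that grow with training time.

There is a natural target for improving this bound. Without pruning, ideal training learns the uniform mixture of the workers' distributions. Every worker then has KL error at most $\log N$, however different the data are. One might expect a similar guarantee whenever $N/\Gamma^*$ is close to one.

This raises three questions. **(1) Does near-complete coverage protect a worker that trains the whole model?** **(2) Can that worker's error be bounded independently of the data and the number of blocks?** **(3) By what factor can masks amplify small heterogeneity?**

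We answer them for modular networks with fixed block masks and $\Gamma^*\ge2$. The first answer is negative. With $N=1000$ and $\Gamma^*=991$, we construct data for which a worker holding the full model receives about $10^{-20}$ of the generated mass. Without pruning it receives $10^{-3}$. Every worker in this example trains more than 99% of the blocks.

With $J=N-\Gamma^*+1$, our contributions for a worker holding the full model are as follows.

- We prove that its worst-case error after exact training and sampling lies between $J\log\lceil N/J\rceil$ and $J[\log(N/J)+\log(2+\log(N/J))+2]$.
- We prove that heterogeneity $h$ causes error at most $Jh$. The factor $J$ is asymptotically exact when $J=N^{o(1)}$.
- We extend the upper bounds to the discrete sampler, with an explicit training residual and nearly linear dependence on dimension. We also realize the lower bounds by runs of the algorithm of Qiao et al. that satisfy their assumptions and start at a global optimum.

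## 2. Related Work

For one data distribution, Chen et al. (2023) bound generation error through Girsanov's theorem, and Benton et al. (2024) obtain nearly linear dependence on dimension. We use these results directly. Giapitzakis et al. (2026) study when score errors of a given size accumulate across noise levels. Here the size of the score error is not given and must be derived from the masks.

Zhou et al. (2023) analyze pruned federated learning through the minimum coverage index, and Qiao et al. (2025) bring that type of analysis to diffusion models. Wu & Huang (2026) obtain client-specific generation guarantees by conditioning a shared network on client identity. We know of no earlier lower bound on generation error in terms of coverage, or upper bound under masks that is uniform over the data.

Separate modules for different noise levels appear in Balaji et al. (2022) and Shing et al. (2025). Tsui et al. (2026) study how such modules compose. The formula for the score of a mixture is standard and underlies the decentralized models of McAllister et al. (2025).

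Two ideas have counterparts elsewhere. A changing coalition resembles a set of awake experts. Freund et al. (1997) retain logarithmic regret by preserving the weights of sleeping experts, a correction that parameter averaging does not make. Our use of concave potentials to control quadratic variation parallels functionally generated portfolios (Fernholz, 2002).

## 3. Training Description

Worker $n\in[N]$ holds a distribution $q_{n,0}$ on $\mathbb R^d$. Let $q_{n,t}$ be the density of $e^{-t}X+\sigma_tZ$, where $X\sim q_{n,0}$, $Z$ is an independent standard Gaussian, and $\sigma_t^2=1-e^{-2t}$. For a coalition $A\subseteq[N]$, put

$$q_{A,t}=\frac1{|A|}\sum_{n\in A}q_{n,t},\qquad s_A(x,t)=\nabla\log q_{A,t}(x),\qquad s_n=s_{\{n\}}.$$

Fix $T\ge1$, $\delta\in(0,1)$, $\kappa\le1$, and a grid $0=t_0<\dots<t_K=T-\delta$ with $\gamma_k=t_{k+1}-t_k\le\kappa\min\{1,T-t_{k+1}\}$. The procedure of Qiao et al. (2025), with fixed masks $m_n$, has three parts.

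- **Local training.** In round $r$, worker $n$ starts at $\theta_r\odot m_n$. It takes $S$ masked gradient steps of size $\eta$ on its denoising loss $F_n$. Up to a constant (Vincent, 2011),
$$F_n(\theta)=\sum_k\gamma_k\,\mathbb E_{x\sim q_{n,T-t_k}}\|(s_\theta-s_n)(x,T-t_k)\|^2.$$
- **Aggregation.** Each parameter is averaged over the workers that kept it. Training lasts $R$ rounds.
- **Sampling.** With $y_0,\xi_0,\xi_1,\ldots$ independent standard Gaussians,
$$y_{k+1}=e^{\gamma_k}y_k+2(e^{\gamma_k}-1)s_\theta(y_k,T-t_k)+\sqrt{e^{2\gamma_k}-1}\,\xi_k.$$
We write $p_\theta$ for the law of $y_K$.

## 4. Main Results

Logarithms are natural, and $C$ denotes an absolute constant.

**Assumption 4.1** (Modular Network). The triples $(x,t,i)$ of input, noise time and output coordinate are partitioned into finitely many measurable cells. Each cell has its own parameter block, which alone determines $s_\theta^{(i)}(x,t)$ on that cell. Masks keep or drop whole blocks. The losses $F_n$ are finite and differentiable.

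Let $A(x,t,i)$ be the coalition that keeps the relevant block. Define the *stitched score* by

$$\hat s^{(i)}(x,t)=s^{(i)}_{A(x,t,i)}(x,t).$$

**Assumption 4.2** (Coverage). Every block's coalition belongs to $\mathcal A=\{A:1\in A,\ |A|\ge\Gamma^*\}$, where $2\le\Gamma^*\le N$.

Thus worker 1 keeps the full model.

**Assumption 4.3** (Data). Each $q_{n,0}$ has a finite second moment, denoted by $M$ for worker 1. For some $h\in(0,\infty]$,

$$\frac1{N-1}\sum_{n=2}^N\mathrm{KL}(q_{1,0}\|q_{n,0})\le h.$$

Taking $h=\infty$ allows arbitrary heterogeneity. Throughout, we use

$$m=N-1,\qquad J=N-\Gamma^*+1,\qquad G=\lfloor m/J\rfloor=\lceil N/J\rceil-1,$$

$$\mathcal B=\min\Big\{Jh,\ \ \tfrac34m,\ \ J\big[\log\tfrac NJ+\log\big(2+\log\tfrac NJ\big)+2\big]\Big\}.$$

An *instance* specifies $d$, $\delta$, the data, the cells and the coalitions. Its *limiting error* is the limit superior of $\mathrm{KL}(q_{1,\delta}\|p)$, where $p$ is the sampler's output with score $\hat s$. We first refine the grid, with $\kappa\to0$ and $\kappa^2K\to0$, and then let $T\to\infty$. Let $\mathcal E(N,\Gamma^*,h)$ be the supremum of this error over instances satisfying the assumptions.

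The argument has three steps.

**Step 1:** Lemma 4.4 identifies $\hat s$ as the target of training.

**Step 2:** Lemmas 4.5–4.8 control all coalition scores simultaneously. This gives the upper bound in Theorem 4.12.

**Step 3:** Lemmas 4.9–4.11 construct hard instances and realize them by training. This gives the matching bounds in Theorem 4.13.

**Lemma 4.4** (Training Target). *With $S=1$ and exact gradients, a round is a gradient step of size $\eta$ on*

$$\mathcal L(\theta)=\sum_{k,i}\gamma_k\int q_{A(x,T-t_k,i),\,T-t_k}(x)\,\big(s_\theta^{(i)}-\hat s^{(i)}\big)^2(x,T-t_k)\,dx.$$

*The residual $\varepsilon(\theta)^2=\sum_k\gamma_k\mathbb E_{q_{1,T-t_k}}\|s_\theta-\hat s\|^2$ is at most $N\mathcal L(\theta)$.*

*Proof.* Each $F_n$ is a sum of functions of individual blocks, so dropping one block does not affect another block's gradient. Since $\sum_{n\in A}q_{n,t}s_n=|A|q_{A,t}s_A$, the difference

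$$\frac1{|A|}\sum_{n\in A}q_{n,t}(z-s_n^{(i)})^2-q_{A,t}(z-s_A^{(i)})^2$$

does not depend on $z$. Integrating over each cell proves the first claim. The second follows from $q_{1,t}\le Nq_{A,t}$ for $A\in\mathcal A$. ∎

For $x\in(0,\infty)^m$, write $x(U)=\sum_{j\in U}x_j$, and let $e_J$ be the elementary symmetric polynomial of degree $J$. We use two potentials:

$$\Phi(x)=\log e_J(x),\qquad \Psi(x)=\sum_j\varphi(x_j),\qquad
\varphi(z)=\begin{cases}\frac34z-\frac14z\log z,&z\le1,\\[2pt] \frac34+\log\frac{1+z}2,&z\ge1.\end{cases}$$

Both are twice continuously differentiable, and $\Psi\ge0$.

**Lemma 4.5** (Simultaneous Curvature). *For $V\in\{\Phi,\Psi\}$, $v\in\mathbb R^m$ and $U\subseteq[m]$ with $|U|\ge m-J+1$,*

$$-v^\top\nabla^2V(x)v\ge\Big(\frac{v(U)}{1+x(U)}\Big)^2.$$

*Proof.* Marcus & Lopes (1957) proved that $e_r/e_{r-1}$ is concave on the positive orthant whenever $r$ is between one and the number of variables. If $y'$ is obtained from $y$ by deleting coordinate $j$, then

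$$\frac{e_r(y)}{e_{r-1}(y')}=y_j+\frac{e_r(y')}{e_{r-1}(y')}$$

is therefore positive and concave. The last term is zero when $r$ is the length of $y$.

Starting from $e_J(x)$, delete the at most $J-1$ coordinates outside $U$, lowering the degree each time. Then lower the degree to one. This expresses $e_J(x)/x(U)$ as a product of positive concave functions. Hence $\Phi(x)-\log x(U)$ is concave, and $-v^\top\nabla^2\Phi\,v\ge v(U)^2/x(U)^2$.

For $\Psi$, put $\psi=-1/\varphi''$. Then $\psi(z)=4z$ for $z\le1$, and $\psi(z)=(1+z)^2$ otherwise. Since $\psi(z)/z$ is nondecreasing,

$$\sum_{j\in U}\psi(x_j)\le\psi(x(U))\le(1+x(U))^2.$$

Cauchy–Schwarz now gives $v(U)^2\le(1+x(U))^2\sum_jv_j^2/\psi(x_j)$. ∎

The potential $\Phi$ has the desired value at $\mathbf 1=(1,\dots,1)$ but is unbounded below. We will switch to $\Psi$ before $\Phi$ becomes too small. Put $\chi(z)=\frac43\varphi(\min\{z,1\})$, with $\chi(0)=0$.

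**Lemma 4.6** (Switching Potentials). *Let $J<m$ and $c_0=J\log(2+\log(m/J))+3J/4$. If $\sum_j\chi(x_j)\ge J$, then $\Phi(x)+c_0\ge0$. If $\sum_j\chi(x_j)=J$, then $\Phi(x)+c_0\ge\Psi(x)$.*

*Proof.* On $[0,1]$, the function $\chi(z)=z(1+\frac13\log(1/z))$ is concave and strictly increasing. For $0<z\le1$, substitution gives

$$\chi\Big(\frac{z}{1+\log(1/z)}\Big)\le z.\tag{1}$$

Suppose exactly $b$ coordinates of $x$ are at least one. If $b\ge J$, then $\Phi(x)\ge0$ and $\sum_j\chi(x_j)>J$, so we are done.

Otherwise put $r=J-b$, and let $y$ consist of the coordinates below one. For $1\le l\le r$, delete any $r-l$ coordinates of $y$. The remaining $\chi$-values sum to at least $l$. If the remaining coordinates sum to $a$, concavity gives $m\chi(a/m)\ge l$. By (1),

$$a\ge \frac{l}{1+\log(m/l)}.$$

Write $r!\,e_r(y)$ as a sum over ordered tuples of distinct indices, and sum out the indices from last to first. This gives

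$$e_r(y)\ge\prod_{l=1}^r\frac1{1+\log(m/l)}.$$

Jensen's inequality and $J!\ge(J/e)^J$ show that $\sum_{l=1}^J\log(1+\log(m/l))\le J\log(2+\log(m/J))$. Since $e_J(x)\ge e_r(y)\prod_{x_j\ge1}x_j$, we obtain

$$\Phi(x)+c_0\ge\sum_j\log_+x_j+\tfrac34J.$$

Both claims follow, the second because $\varphi(z)\le\frac34\chi(z)+\log_+z$. ∎

Define the vector $D$ of largest score discrepancies by

$$D_i(x,t)=\max_{A\in\mathcal A}|s_A^{(i)}(x,t)-s_1^{(i)}(x,t)|.$$

For one coalition, de Bruijn's identity equates $\int_0^\infty\mathbb E_{q_{1,t}}\|s_A-s_1\|^2dt$ with $\mathrm{KL}(q_{1,0}\|q_{A,0})\le\log N$. Summing over coalitions would cost a factor $|\mathcal A|$, which can be exponential in $J$. The next lemma avoids this loss.

**Lemma 4.7** (Maximal de Bruijn Inequality). *Under Assumption 4.3,*

$$\int_0^\infty\mathbb E_{q_{1,t}}\|D(\cdot,t)\|^2\,dt\le\mathcal B.$$

*Proof.* On $[0,u_*]$, where $u_*=T-\delta$, consider worker 1's exact reverse process

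$$dY_u=(Y_u+2s_1(Y_u,T-u))\,du+\sqrt2\,dB_u,\qquad Y_0\sim q_{1,T}.\tag{2}$$

Let $\mathcal F_u$ be its filtration, and write $D_u=D(Y_u,T-u)$. Let $\rho_u$ have coordinates $\rho_{n,u}=(q_{n,T-u}/q_{1,T-u})(Y_u)$ for $n\ge2$.

All workers share the same forward kernel. Thus $\rho_{n,u}$ is the density on $\mathcal F_u$ of worker $n$'s reverse path law relative to worker 1's. It is a positive continuous martingale with mean one. By Itô's formula,

$$d\rho_u=\sqrt2\sum_iv_i\,dB_u^{(i)},\qquad v_i=\big(\partial_i(q_{n,T-u}/q_{1,T-u})(Y_u)\big)_{n\ge2}.$$

For $U=A\setminus\{1\}$, we have $s_A^{(i)}-s_1^{(i)}=v_i(U)/(1+\rho_u(U))$. The drift of $V(\rho_u)$ is $\sum_iv_i^\top\nabla^2V(\rho_u)v_i$. By Lemma 4.5, for both potentials,

$$V(\rho_u)+\int_0^u\|D_w\|^2dw\quad\text{is a local supermartingale.}\tag{3}$$

It suffices to prove each of the three bounds on $[\delta,\infty)$ and then let $\delta\downarrow0$.

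*First bound.* Assume $h<\infty$. Let $\tau$ be the first time $\rho$ lies outside $(1/l,l)^m$, capped at $u_*$. Then

$$\mathbb E\int_0^\tau\|D_u\|^2du\le\mathbb E\Phi(\rho_0)-\mathbb E\Phi(\rho_\tau).$$

Concavity gives $\mathbb E\Phi(\rho_0)\le\log\binom mJ$. The AM–GM inequality gives

$$\Phi(x)\ge\log\binom mJ+\frac Jm\sum_j\log x_j.$$

By optional sampling, Jensen's inequality and data processing,

$$-\mathbb E\log\rho_{n,\tau}\le-\mathbb E\log\rho_{n,u_*}=\mathrm{KL}(q_{1,\delta}\|q_{n,\delta})\le\mathrm{KL}(q_{1,0}\|q_{n,0}).$$

Letting $l\to\infty$ and then $T\to\infty$ proves the bound $Jh$.

*Second bound.* Since $\Psi\ge0$, the process (3) for $\Psi$ is a supermartingale. For every stopping time $\tau\le u_*$,

$$\mathbb E\Big[\int_\tau^{u_*}\|D_u\|^2du\,\Big|\,\mathcal F_\tau\Big]\le\Psi(\rho_\tau).\tag{4}$$

Take $\tau=0$ and use $\mathbb E\Psi(\rho_0)\le\Psi(\mathbf 1)=3m/4$.

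*Third bound.* If $J=m$, this follows from the second bound. Otherwise let $\Omega=\{x:\sum_j\chi(x_j)>J\}$, and let $\tau$ be the first time $\rho$ lies outside $\Omega$, capped at $u_*$.

Suppose $\rho_0\in\Omega$. By Lemma 4.6, $\Phi+c_0$ stays nonnegative up to $\tau$, so the stopped process (3) for $\Phi$ is a supermartingale. By the same lemma and (4), the conditional expected integral after $\tau$ is at most $\Phi(\rho_\tau)+c_0$. The whole integral therefore has conditional expectation at most $\Phi(\rho_0)+c_0$ given $\mathcal F_0$.

Define $W=\Phi+c_0$ on $\Omega$ and $W=\Psi$ elsewhere. Using (4) when $\rho_0\notin\Omega$, we obtain

$$\int_\delta^T\mathbb E_{q_{1,t}}\|D\|^2dt\le\mathbb EW(\rho_0).$$

The function $W$ is nonnegative, grows at most linearly, and is continuous at $\mathbf 1\in\Omega$. As $T\to\infty$, we have $\mathbb E|\rho_{n,0}-1|=\|q_{n,T}-q_{1,T}\|_1\to0$. Hence $\mathbb EW(\rho_0)\to\log\binom mJ+c_0$. The estimate $\binom mJ\le(em/J)^J$ finishes the proof. ∎

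**Lemma 4.8** (Passage to the Grid). *Under Assumption 4.3,*

$$\Big(\sum_k\gamma_k\mathbb E\|D_{t_k}\|^2\Big)^{1/2}\le\big(1+C\kappa d\log(Nd)\big)\sqrt{\mathcal B}+C\sqrt{\kappa^3K}.$$

The proof, in Appendix B, bounds how fast $D$ can decrease within one step.

We turn to lower bounds. In the first construction, the stitched score is the exact score of a distribution that nearly omits worker 1. A more accurate sampler therefore cannot remove the error.

**Lemma 4.9** (Masks on Output Coordinates). *There are finite mixtures of identity-covariance Gaussians in dimension $d=GJ$, with one block per output coordinate and coalitions in $\mathcal A$, such that $\hat s$ is the score of a noised product distribution $\mu_t^{\otimes d}$. For every $\delta\le1$,*

$$\mathrm{KL}(q_{1,\delta}\|\mu_\delta^{\otimes d})\ge(J-1)\log\lceil N/J\rceil.$$

*Proof.* Put

$$P=\mathcal N(0,1),\qquad P'=\mathcal N(4e\sqrt{\log N},1),\qquad \mu=\frac{P+GP'}{G+1}.$$

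Split the coordinates into $G$ groups of size $J$. Let $\nu_g$ be the product measure with factors $P$ in group $g$ and $\mu$ elsewhere. Worker 1 holds $G^{-1}\sum_g\nu_g$.

Assign a different worker from $\{2,\dots,N\}$ to each coordinate. If coordinate $i$ lies in group $g$, its worker holds $\nu_g$ with factor $i$ replaced by $P'$. Any remaining workers hold $\mu^{\otimes d}$. Block $i$ is dropped only by the $J-1$ workers assigned to the other coordinates of its group.

Sum the distributions in block $i$'s coalition. The term $\nu_g/G$ and the distribution of the worker assigned to $i$ combine into a product whose $i$-th factor is proportional to $\mu$. Every other term already has $i$-th factor $\mu$. Noising preserves this factorization, so $\hat s^{(i)}(x,t)=(\log\mu_t)'(x_i)$.

A mixture label with $G$ values carries at most $\log G$ nats. Hence

$$\mathrm{KL}(q_{1,\delta}\|\mu_\delta^{\otimes d})\ge J\,\mathrm{KL}(P\|\mu_\delta)-\log G.$$

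Using $\log(1+z)\le\sqrt z$,

$$\mathrm{KL}(P\|\mu_\delta)\ge\log(G+1)-\sqrt G\int\sqrt{PP'_\delta}\ge\log(G+1)-\sqrt G\,N^{-2}.$$

Finally, $J\sqrt G\,N^{-2}\le1/N\le\log(1+1/G)$. ∎

The second construction recovers the remaining logarithm and allows small heterogeneity.

**Lemma 4.10** (Masks on Noise Levels). *Fix $\alpha\in(0,1]$ and $\beta\in[0,1)$. There is a sequence of one-dimensional instances with heterogeneity $\alpha\log(1/\beta)$ whose limiting errors have limit inferior at least*

$$\alpha J\log\Big(1+\frac{G(1-\beta)}{1+\beta(\Gamma^*-1)}\Big).$$

*The cells are $GJ+1$ intervals of noise levels, and each worker drops at most $J-1$ of them.*

The proof is in Appendix C. Worker 1 spreads its mass over $G$ sites, each shared with a team of $J$ workers. Team members separate from their site one at a time, at successively lower noise levels. During each separation the rest of the team is absent, so the site loses the same fraction of its mass $J$ times.

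**Lemma 4.11** (Realization by Training). *Fix an instance from Lemma 4.9 or 4.10, a grid, and $S\ge1$. There is a modular network whose losses have bounded Lipschitz gradients and for which $\theta_0=0$ globally minimizes $\sum_nF_n$. With exact gradients, there are arbitrarily small $\eta$ and corresponding $R$ such that all iterates satisfy $\|\theta_r\|\le1/2$, and $p_{\theta_R}$ is arbitrarily close in total variation to the output obtained from $\hat s$.*

The proof is in Appendix D. These runs meet the smoothness, pruning-error, variance and moment assumptions of Qiao et al. (2025), as well as the step-size condition of their Theorem 4.11.

We can now state the main theorems.

**Theorem 4.12** (Generation Error Bound). *Under Assumptions 4.1–4.3, put $\varepsilon_{\rm disc}^2=\kappa^2dK+\kappa M+\kappa dT$. Every parameter vector $\theta$ satisfies*

$$\mathrm{KL}(q_{1,\delta}\|p_\theta)\le\Big[\big(1+C\kappa d\log(Nd)\big)\sqrt{\mathcal B}+\varepsilon(\theta)+C\varepsilon_{\rm disc}\Big]^2+C(d+M)e^{-2T}.$$

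*Proof.* We use two results of Benton et al. (2024), also recorded in Lemmas 4.5, 4.9 and 4.10 of Qiao et al. (2025) and their proofs. For the process (2), the Girsanov bound is

$$\mathrm{KL}(q_{1,\delta}\|p_\theta)\le\sum_k\int_{t_k}^{t_{k+1}}\mathbb E\|s_1(Y_u,T-u)-s_\theta(Y_{t_k},T-t_k)\|^2du+C(d+M)e^{-2T}.$$

The discretization bound states that the same sum is at most $C\varepsilon_{\rm disc}^2$ when $s_\theta$ is replaced by $s_1$.

Insert $s_1(Y_{t_k},T-t_k)$ and $\hat s(Y_{t_k},T-t_k)$, and apply Minkowski's inequality. Since $\|\hat s-s_1\|\le\|D\|$ pointwise, Lemma 4.8 bounds the middle term. Its remainder is absorbed because $\kappa^3K\le\varepsilon_{\rm disc}^2$. ∎

Grids exist with $\kappa=\Theta((T+\log(1/\delta))/K)$. The required number of sampling steps is therefore linear in $d+M$, up to logarithms.

**Theorem 4.13** (Worst-Case Cost of Absent Workers). *Let $2\le\Gamma^*\le N$. For unrestricted heterogeneity,*

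$$J\log\lceil N/J\rceil\le\mathcal E(N,\Gamma^*,\infty)\le\min\Big\{\tfrac34(N-1),\ J\big[\log\tfrac NJ+\log\big(2+\log\tfrac NJ\big)+2\big]\Big\}.$$

*For every $h>0$,*

$$J\log\Big(1+\frac G3\Big)\min\Big\{1,\frac h{\log\Gamma^*}\Big\}\le\mathcal E(N,\Gamma^*,h)\le\mathcal B.$$

*Consequently:*

1. *$\mathcal E(N,\Gamma^*,\infty)=\Theta(J\log(eN/J))$ throughout this range. It equals $(1+o(1))J\log(N/J)$ as $N/J\to\infty$.*
2. *If $J\le N^{1-c}$ for a fixed $c>0$, then $\mathcal E(N,\Gamma^*,h)=\Theta_c(J\min\{h,\log N\})$.*
3. *If $N\to\infty$ and $J=N^{o(1)}$, then $\mathcal E(N,\Gamma^*,h)=(1+o(1))J\min\{h,\log N\}$, uniformly in $h$.*

*Proof.* For the upper bounds, apply the proof of Theorem 4.12 with $\hat s$ in place of $s_\theta$ and take limits.

For the first lower bound, take $\alpha=1$ and $\beta=0$ in Lemma 4.10. For the second, take $\beta=1/\Gamma^*$ and $\alpha=\min\{1,h/\log\Gamma^*\}$. The fraction in that lemma becomes $G(\Gamma^*-1)/(2\Gamma^*-1)\ge G/3$.

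The consequences follow from $\lceil N/J\rceil\ge2$, $\Gamma^*\le N$, and

$$\log(1+G/3)\ge\max\{\tfrac13\log(N/J),\ \log(N/J)-\log3\}.\qquad∎$$

*Remark 4.14* (Limits on Improving the Earlier Bound). Take $J=\lfloor\sqrt N\rfloor$, so that $N/\Gamma^*\to1$. By Lemma 4.11 and lower semicontinuity of KL divergence, training can produce error of order $\sqrt N\min\{h,\log N\}$. The initial model has limiting error at most $\min\{h,\log N\}$. Thus no strengthening of Theorem 4.11 of Qiao et al., valid for all training lengths, can replace its training and heterogeneity terms by $\mathrm{poly}(N/\Gamma^*,\log N)$, even when $h\le1$.

## 5. Conclusion

For modular score networks with fixed masks, we determined the order of the worst-case generation error of a worker that keeps the full model. It depends on the number of workers absent from a block. When that number is $N^{o(1)}$, each additional absence costs asymptotically as much as pooling all $N$ distributions in the first place.

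## A. Notation Table

| Notation | Description |
|---|---|
| $J$ | $N-\Gamma^*+1$; at most $J-1$ workers drop any block |
| $m$, $G$ | $N-1$ and $\lfloor m/J\rfloor$ |
| $s_A$, $\hat s$ | Coalition score and stitched score |
| $D$ | Coordinate-wise largest discrepancy between $s_A$ and $s_1$ |
| $\varepsilon(\theta)$ | Training residual relative to $\hat s$ |
| $\mathcal E$, $\mathcal B$ | Worst-case limiting error and its upper bound |

## B. Detailed Proof of Lemma 4.8

**Posterior moments.** Let $\mathbb E_A[\cdot\mid x]$ denote conditioning on $e^{-t}X+\sigma_tZ=x$ when $X\sim q_{A,0}$. Let $\Sigma_A$ be the conditional covariance of $Z$. Differentiating the Gaussian kernel gives

$$s_A=-\mathbb E_A[Z\mid x]/\sigma_t,\qquad\nabla s_A=(\Sigma_A-I)/\sigma_t^2.$$

Put $H_i=\max_{A\ni1}\mathbb E_A[Z_i^2\mid x]$ and $H=\sum_iH_i$. Then $\|D\|^2\le4H/\sigma_t^2$.

For a positive integer $a$, Jensen's inequality and $\sum_{n\in A}q_{n,t}\ge q_{1,t}$ give

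$$H_i^a\le\sum_{n=1}^N\frac{q_{n,t}}{q_{1,t}}\,\mathbb E_{\{n\}}[Z_i^{2a}\mid x].$$

Hence $\mathbb E_{q_{1,t}}H_i^a\le N(2a-1)!!\le Na^a$.

Choose $a=\lceil3\log(Nd)\rceil\ge3$ and $\Lambda=e^3da$. Then $\|H\|_{L^a}\le eda$, so

$$\mathbb E[H^3\mathbf 1_{H>\Lambda}]\le\Lambda^3e^{-2a}\le C.$$

Splitting according to whether $H\le\Lambda$ yields

$$\|(1+H)D\|_{L^2}\le(1+\Lambda)\|D\|_{L^2}+C/\sigma_t.\tag{5}$$

**Variation within a step.** The Fokker–Planck equation implies

$$\partial_ts_A=\Delta s_A+2(\nabla s_A)s_A+s_A+(\nabla s_A)x.$$

Along (2), the difference $g_A=s_A-s_1$ therefore satisfies

$$dg_A=-(I+2\nabla s_A)g_A\,du+\sqrt2(\nabla s_A-\nabla s_1)\,dB_u.$$

The moment bounds make the stochastic integral a martingale. Row $i$ of $\Sigma_A$ has norm at most $\sqrt{H_iH}$. For every $A\in\mathcal A$, the $i$-th drift coordinate is thus bounded in absolute value by

$$b_i=\frac2{\sigma_{T-u}^2}\big(D_i+\sqrt{H_iH}\,\|D\|\big),\qquad\text{and}\qquad\|b\|\le\frac{2(1+H)\|D\|}{\sigma_{T-u}^2}.$$

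Take conditional expectations and then maximize over $A$. For $u\in[t_k,t_{k+1}]$, this gives the coordinate-wise inequality

$$D_{t_k}\le\mathbb E\Big[D_u+\int_{t_k}^{t_{k+1}}b_w\,dw\,\Big|\,\mathcal F_{t_k}\Big].$$

Put $f(u)=\|D_u\|_{L^2}$. Throughout the step, $\sigma_{T-w}^2\ge\frac12\min\{1,T-t_{k+1}\}\ge\gamma_k/(2\kappa)$. By (5),

$$f(t_k)\le f(u)+\frac{4\kappa}{\gamma_k}\int_{t_k}^{t_{k+1}}\Big[(1+\Lambda)f(w)+C\sqrt{\kappa/\gamma_k}\Big]dw.$$

Average over $u$ and apply Cauchy–Schwarz:

$$\sqrt{\gamma_k}\,f(t_k)\le\big(1+4\kappa(1+\Lambda)\big)\Big(\int_{t_k}^{t_{k+1}}f^2\Big)^{1/2}+C\kappa^{3/2}.$$

Minkowski's inequality over $k$ and Lemma 4.7 complete the proof. ∎

## C. Detailed Proof of Lemma 4.10

**Data.** Write $\langle z\rangle$ for the point mass at $z$, and $\mathsf U$ for the uniform law on $\{1,\dots,G\}$. Let $\zeta>0$ be small.

Give $GJ$ of the workers other than worker 1 the labels $b=1,\dots,GJ$. Member $b$ belongs to team $g(b)=\lceil b/J\rceil$ and has private atom $a_b=g(b)+\zeta^{3b}$. Any remaining workers have private atom $-1$. Set

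$$q_{1,0}=(1-\alpha)\langle0\rangle+\alpha\mathsf U.$$

A worker with private atom $a$ holds

$$(1-\alpha)\langle0\rangle+\alpha\beta\mathsf U+\alpha(1-\beta)\langle a\rangle.$$

Thus $\mathrm{KL}(q_{1,0}\|q_{n,0})=\alpha\log(1/\beta)$ for every $n\ne1$.

**Masks.** Rescale the state at forward time $t$ by $e^t$. Noising then adds a Gaussian with standard deviation $\lambda(t)=\sqrt{e^{2t}-1}$. Put $\lambda_b=\zeta^{3b+2}$ for $0\le b\le GJ$, and choose $\delta$ so that $\lambda(\delta)=\lambda_{GJ}$.

Everyone trains block $0$, which covers $\lambda>\lambda_0$. Block $b\ge1$ covers $\lambda_b<\lambda\le\lambda_{b-1}$, with the last block extended to zero. It is dropped precisely by the $J-1$ teammates of member $b$. Its coalition $A_b$ has size $\Gamma^*$.

**The sampler.** Fix $\zeta$ and $T$. On $[\delta,T]$, the stitched score is uniformly Lipschitz in $x$, has linear growth, and is piecewise continuous in time. As the grid is refined, the sampler therefore converges in law to the corresponding reverse SDE.

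On block $b$, this SDE is the exact reverse process of $q_{A_b,0}$. Started from $y$ at level $\lambda_{b-1}$, its transition to level $\lambda_b$ is as follows. Draw $X$ from the posterior of $q_{A_b,0}$ given the noisy observation $y$. Then draw from the Gaussian bridge

$$\mathcal N\big(X+\zeta^6(y-X),\ (1-\zeta^6)\lambda_b^2\big).\tag{6}$$

As $T\to\infty$, the law at level $\lambda_0$ converges in total variation to $q_{[N],0}*\mathcal N(0,\lambda_0^2)$. From now on, $o(1)$ refers to $\zeta\to0$ with $N,J,\alpha,\beta$ fixed.

All offsets $\zeta^{3b}$ are $o(\lambda_0)$. The law at level $\lambda_0$ is thus within $o(1)$ in total variation of

$$\sum_{z=-1}^Gw_z\,\mathcal N(z,\lambda_0^2),\qquad w_0=1-\alpha,\qquad\sum_{g=1}^Gw_g\le\alpha.$$

**Evolution of the centers.** Put

$$p_*=\frac{1+\beta(\Gamma^*-1)}{1+\beta(\Gamma^*-1)+G(1-\beta)}.$$

We claim that, up to $o(1)$ in total variation, block $b$ sends $\mathcal N(z,\lambda_{b-1}^2)$ to a mixture of laws $\mathcal N(z',\lambda_b^2)$. With $g=g(b)$, the centers move as follows.

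1. The center $g$ stays with probability $p_*$ and otherwise moves to $a_b$.
2. Every other integer center of positive weight stays. So does $a_{g'J}$ for $g'<g$.
3. If $b-1$ belongs to team $g$, the center $a_{b-1}$ moves to $a_b$.

By induction, these cases include every center that occurs.

To prove the claim, write $y=z+\lambda_{b-1}Z$ and fix $Z$. The likelihood of an atom $x$, relative to the location $z$, is

$$\exp\Big(\frac{x-z}{\lambda_{b-1}}Z-\frac{(x-z)^2}{2\lambda_{b-1}^2}\Big).$$

This tends to one if $|x-z|/\lambda_{b-1}\to0$, and to zero if that ratio diverges. The ratio $\zeta^{3b'}/\lambda_{b-1}$ tends to zero for $b'\ge b$ and diverges for $b'<b$. The prior weights do not depend on $\zeta$.

In case 1, the only atoms of $q_{A_b,0}$ near $g$ are $g$ and $a_b$. Their weights are proportional to $(1+\beta(\Gamma^*-1))/G$ and $1-\beta$. The posterior probabilities tend to $p_*$ and $1-p_*$.

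In case 2, $z$ is itself an atom of $q_{A_b,0}$. The posterior concentrates on $z$ and, if $z$ is the site of a later team, on that team's atoms. These lie within $\zeta^{3b+3}=o(\lambda_b)$ of $z$.

In case 3, $z$ is not an atom of $q_{A_b,0}$. Only $g$ and $a_b$ lie within distance $1/2$ of it, and the other atoms have vanishing posterior weight. The posterior log-odds of $a_b$ against $g$ are

$$\frac{\zeta^{3b}(y-g)-\zeta^{6b}/2}{\zeta^{6b-2}}+O(1)=\zeta^{-1}(1+o(1)).$$

The posterior therefore concentrates on $a_b$.

In every case, $|y-X|=O(\zeta^{3b-3})$ with probability $1-o(1)$. The shift $\zeta^6(y-X)$ in (6) is then $o(\lambda_b)$. Dominated convergence over $Z$ proves the claim.

**The final error.** Each site $g$ meets case 1 exactly $J$ times, so its final weight is $w_gp_*^J$.

Partition the rescaled line into three sets: the $\zeta^{3GJ+1}$-neighborhood of $0$, the same neighborhood of $\{1,\dots,G\}$, and the remainder. This radius is much larger than $\lambda_{GJ}$ and much smaller than every offset. As $\zeta\to0$, worker 1's probabilities tend to $(1-\alpha,\alpha,0)$. The sampler's first two probabilities tend to $1-\alpha$ and $p_*^J\sum_{g=1}^Gw_g\le\alpha p_*^J$.

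Data processing and lower semicontinuity of KL divergence give the lower bound $\alpha J\log(1/p_*)$. ∎

For the example in the introduction, take $\alpha=1$, $\beta=0$, $J=10$ and $G=99$. The mass near worker 1's data tends to $0.991\times10^{-20}$.

## D. Detailed Proof of Lemma 4.11

Suppose there are $L$ cells, with coalitions $A_b$, and put $\omega=1/(2\sqrt L)$. Give cell $b$ one parameter $\theta^b$. On that cell, define

$$s_\theta=s_{[N]}+2\tanh(\theta^b/\omega)\,(s_{A_b}-s_{[N]}).$$

At $\theta=0$ this is the pooled score, which minimizes $\sum_nF_n$ over all score functions. All scores in the two constructions grow at most linearly. Each $F_n$ is therefore a finite sum of quadratics in the variables $\tanh(\theta^b/\omega)$, and its gradient is bounded and Lipschitz.

The loss in Lemma 4.4 is

$$\mathcal L(\theta)=\sum_bc_b\big(2\tanh(\theta^b/\omega)-1\big)^2,\qquad c_b\ge0.$$

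If $c_b=0$, block $b$ already agrees with $\hat s$ almost everywhere at the grid times, whatever its parameter. If $c_b>0$, gradient flow from zero increases $\theta^b$ to $\omega\operatorname{artanh}(1/2)<\omega$, where the block equals $\hat s$.

For fixed $S$, bounded Lipschitz gradients give

$$\theta_{r+1}=\theta_r-\eta S\nabla\mathcal L(\theta_r)+O(\eta^2).$$

As $\eta\to0$, the iterates converge uniformly to the gradient flow on every bounded interval of flow time. Choose $\eta SR$ large and then $\eta$ small. All coordinates remain in $[-\omega,\omega]$, and $\theta_R$ is arbitrarily close to the limit of the flow.

The joint density of the sampler's path is pointwise continuous in $\theta$. Scheffé's lemma gives the claimed convergence in total variation. ∎

## E. Discussion

A bound independent of heterogeneity can fail for a worker that drops even one block. Suppose it holds $\mathcal N(0,I)$, all other workers hold the same Gaussian shifted by $a$ in the first coordinate, and it drops that coordinate's block. The stitched score is then the other workers' score. The error is $a^2e^{-2\delta}/2$, which is unbounded in $a$.

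Our upper bounds require modular networks and fixed masks. They leave the training residual $\varepsilon(\theta)$ explicit and do not establish convergence of general nonconvex training.

The exact leading constant for bounded $J$, and the lower bounds for small $h$, use a very small early-stopping time. Lemma 4.9 needs no such choice and has the optimal order for unrestricted heterogeneity whenever $J\ge2$. When $J=N^{1-o(1)}$ and $h$ is small, the bounds in Theorem 4.13 can still differ by a factor $O(\log N)$.
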